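# Twofold Universal Prediction of Individual Sequences over Unknown Finite-State Channels: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual sequence is to be predicted from the past outputs of a channel that is known only to belong to a given family. A predictor is twofold universal if it almost surely attains the conditional finite-state (FS) predictability for every sequence and every channel in the family. Weissman, Merhav and Baruch obtained such predictors for binary symmetric channels and left larger alphabets open. We settle the existence question for all finite alphabets, all loss matrices, and all σ-compact families of finite-state channels, with no invertibility or indecomposability assumption. More generally, we determine the least excess loss that can be guaranteed. It equals the value of a stationary stochastic problem in which the law of the channel output is disclosed to the predictor. For memoryless channels this value has a single-letter form. For the Hamming loss and a class of hidden Markov additive noises that includes Gilbert–Elliott noise, the condition is explicit: a twofold universal predictor exists if and only if any two noises in the family differ by an independent memoryless symmetric noise.

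## 1 Introduction

In the prediction of individual sequences, no probability law is postulated for the data, and a predictor is judged against the best member of a comparison class. Feder, Merhav and Gutman [3] took this class to be all finite-state machines (FSMs). They showed that one predictor matches the best asymptotic performance of these machines on every binary sequence.

Weissman, Merhav and Baruch [16] studied the case where both the predictor and the machines see the sequence through a binary symmetric channel (BSC), while the loss is measured on the clean sequence. Their main theorem states that every universal predictor of the noise-free setting remains universal, almost surely, for every crossover probability below 1/2. They called this property *twofold universality*, and asked whether channel-independent predictors exist for general finite alphabets. Their proof uses an affine relation between the clean and noisy losses, which is special to symmetric memoryless noise.

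This paper answers the question for general alphabets, losses and channels, including channels with hidden memory. The main result, Theorem 3, identifies the smallest excess over the FS predictability that one predictor can guarantee on a family of finite-state channels. Twofold universality holds exactly when this number is zero. Theorem 6 reduces the number to a single-letter expression for memoryless channels. Theorem 8 describes all families of regular additive channels, defined in Section 5, that admit twofold universal prediction. Corollary 11 extends the theorem of [16] to all alphabet sizes and supplies its converse.

Related work falls into three groups.

- **Known channels.** General losses for noisy binary sequences are treated in [15]. In [17], FS filters are matched for an invertible discrete memoryless channel (DMC). Known noise with memory is treated in [18] for noncausal sliding-window denoising, and in [10] for filtering a stochastic source.
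- **Unknown channels.** Gemelos, Sigurjónsson and Weissman [5] judge a denoiser by its worst loss over all source–DMC pairs consistent with the output law. Our formula adapts that idea. Frey, Manton and Zhu [4] give an identifiability condition for denoising i.i.d. signals.
- **Repeated games.** For partial monitoring with known memoryless signals [12], Perchet's condition [11] asks for a good action against each signal law. Chen and Rakhlin [2] bound the regret against an adversary confined to an unknown constraint set. Our single-letter formula is of the same type, and is the part of this paper nearest to existing results.

To our knowledge, no earlier work characterizes the attainability of FS predictability for unknown channels with memory.

Section 2 fixes notation, and Section 3 recalls the definitions and the results of [3] and [16]. Section 4 contains the main theorem and its memoryless form. Section 5 treats additive noise with memory, and Section 6 lists open problems. The longer proofs of lemmas are in the appendices.

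## 2 Notation Conventions

Capital letters denote random variables and boldface letters denote infinite sequences. We write $y_i^j=(y_i,\dots,y_j)$, $y^n=y_1^n$ and $Y^-=Y_{-\infty}^{-1}$. The set of distributions on a finite set $\mathcal X$ is $\Delta(\mathcal X)$.

The clean alphabet $\mathcal X$ and the noisy alphabet $\mathcal Y$ are finite. Predictions lie in a compact convex subset $\mathcal A$ of a Euclidean space, and the loss $\ell:\mathcal A\times\mathcal X\to[0,1]$ is affine in the prediction. After scaling, this covers randomized prediction under any loss matrix. The *Hamming loss* has $\mathcal A=\Delta(\mathcal X)$ and $\ell(a,x)=1-a(x)$. For $p\in\Delta(\mathcal X)$, put $\ell(a,p)=\sum_xp(x)\ell(a,x)$.

## 3 Finite-State Predictability and the Binary Symmetric Channel

A *predictor* $F$ is a sequence of maps $F_t:\mathcal Y^{t-1}\to\mathcal A$. Its per-symbol loss and asymptotic loss are

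$$L_F(y^n,x^n)=\frac1n\sum_{t=1}^n\ell(F_t(y^{t-1}),x_t),\qquad L_F(\mathbf y,\mathbf x)=\limsup_{n\to\infty}L_F(y^n,x^n).$$

An *$S$-state predictor* has states $v_t\in\{1,\dots,S\}$ that evolve by $v_{t+1}=g(v_t,y_t)$, and it predicts $x_t$ by $f(v_t)\in\mathcal A$. Let $\pi_S(x^n|y^n)$ be the minimum per-symbol loss over all choices of $(f,g,v_1)$. The *conditional FS predictability* is

$$\pi(\mathbf x|\mathbf y)=\lim_{S\to\infty}\limsup_{n\to\infty}\pi_S(x^n|y^n).$$

A predictor $P$ is *noise-free universal* if $L_P(\mathbf x,\mathbf x)\le\pi(\mathbf x|\mathbf x)$ for all $\mathbf x$. The next two results concern binary alphabets and the Hamming loss.

**Theorem 1 ([3])** *Noise-free universal predictors exist.*

**Theorem 2 ([16], Theorem 7)** *Let $P$ be noise-free universal. If $\mathbf Y$ is the output of a BSC with input $\mathbf x$ and crossover probability in $[0,1/2)$, then $L_P(\mathbf Y,\mathbf x)\le\pi(\mathbf x|\mathbf Y)$ almost surely.*

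## 4 Finite-State Predictability under an Unknown Channel

A *finite-state channel* with $M$ states is a stochastic kernel $W(y,u'|x,u)$, where $u,u'\in\{1,\dots,M\}$. Given the input sequence and the past, the output $Y_t$ and the next state $U_{t+1}$ are drawn from $W(\cdot,\cdot|x_t,U_t)$. The states are not observed. A DMC is the case $M=1$.

The channels with $M$ states form a compact polytope, and we view the set of all channels as the disjoint union of these polytopes. A nonempty family $\mathcal W$ is *σ-compact* if it is a countable union of compact sets. Closed, open and countable families all qualify, and the number of states need not be bounded.

A predictor $P$ is *$\rho$-universal* for $\mathcal W$ if, for every $W\in\mathcal W$, every initial channel state and every $\mathbf x$,

$$L_P(\mathbf Y,\mathbf x)\le\pi(\mathbf x|\mathbf Y)+\rho\quad\text{a.s.}$$

It is *twofold universal* for $\mathcal W$ if this holds with $\rho=0$.

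### A Stationary Regimes

A *regime* $\mu$ consists of a channel $W\in\mathcal W$, a machine $(f,g)$ with any finite number of states, and a stationary process $(X_t,Y_t,U_t,V_t)_{t\in\mathbb Z}$ such that

$$V_{t+1}=g(V_t,Y_t),\qquad \Pr\{Y_t=y,\,U_{t+1}=u\mid\mathcal F_t\}=W(y,u|X_t,U_t). \tag{1}$$

Here $\mathcal F_t=\sigma(X_{-\infty}^{\infty},Y_{-\infty}^{t-1},U_{-\infty}^t,V_{-\infty}^t)$. Thus a regime is a steady state of the channel and the machine under a random input. Let $\mathcal M(q)$ be the set of regimes in which the process $\mathbf Y$ has law $q$.

A *rule* is a Borel map $a$ from pasts $Y^-$ into $\mathcal A$. Its relative loss in the regime $\mu$ is

$$r(a,\mu)=E\big[\ell(a(Y^-),X_0)-\ell(f(V_0),X_0)\big].$$

Define

$$\Gamma(\mathcal W)=\sup_{q:\,\mathcal M(q)\ne\emptyset}\ \inf_a\ \sup_{\mu\in\mathcal M(q)}r(a,\mu). \tag{2}$$

This quantity is nondecreasing in $\mathcal W$. It is nonnegative, as one sees by taking a constant input and a one-state machine that makes the best prediction for it.

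### B The Least Attainable Excess Loss

We can now state the main theorem.

**Theorem 3**

*(a) For any family $\mathcal W$, a $\rho$-universal predictor can exist only if $\rho\ge\Gamma(\mathcal W)$.*

*(b) If $\mathcal W$ is σ-compact, there is a predictor $P$ such that, for every $W\in\mathcal W$, every initial channel state, every $\mathbf x$ and every $S$,*

$$\limsup_{n\to\infty}\big[L_P(Y^n,x^n)-\pi_S(x^n|Y^n)\big]\le\Gamma(\mathcal W)\quad\text{a.s.} \tag{3}$$

*In particular, $P$ is $\Gamma(\mathcal W)$-universal. Hence a σ-compact family admits a twofold universal predictor if and only if $\Gamma(\mathcal W)=0$.*

**Discussion:** In (2) the input is stationary and the rule may depend on the exact output law. In (3) the input is arbitrary and no statistics are given. The theorem says that the second problem is asymptotically no harder than the first. The only obstacle to twofold universality is a collection of steady states that have the same output law and call for different predictions. Neither the channel nor the input law has to be identifiable. For the BSC family of [16], neither is.

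Two lemmas are needed. For a compact family $\mathcal K$, let

$$\gamma_N(\mathcal K,S)=\min_P\max\,E\big[L_P(Y^N,x^N)-L_F(Y^N,x^N)\big], \tag{4}$$

where the maximum is over $W\in\mathcal K$, its initial state, $x^N$, and the $S$-state predictors $F$. The first lemma is proved in Appendix A.

**Lemma 4** *For every compact $\mathcal K$ and every $S$, $\ \limsup_{N\to\infty}\gamma_N(\mathcal K,S)\le\Gamma(\mathcal K)$.*

**Lemma 5** *Let $P$ be $\rho$-universal for $\mathcal W$. Let the input $\mathbf X$ and the initial state $U_1$ be random, and suppose that, given them, $\mathbf Y$ is the output of some $W\in\mathcal W$. Let $F$ be an FS predictor, possibly with a random initial state, for which $L_F(Y^n,X^n)$ converges almost surely. Then*

$$\limsup_{n\to\infty}E\big[L_P(Y^n,X^n)-L_F(Y^n,X^n)\big]\le\rho.$$

*Proof:* Conditioning on $(\mathbf X,U_1)$ gives $L_P(\mathbf Y,\mathbf X)\le\pi(\mathbf X|\mathbf Y)+\rho\le\lim_nL_F(Y^n,X^n)+\rho$ almost surely. Apply the reverse Fatou lemma. □

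*Proof of Theorem 3:* (a) Let $P$ be $\rho$-universal, and fix $q$ with $\mathcal M(q)\neq\emptyset$. Define rules

$$a_n(Y^-)=\frac1n\sum_{t=1}^nP_t(Y_{1-t}^{-1}).$$

The rules form a closed, bounded, convex subset of the vector-valued space $L^2(q)$. Hence a subsequence of $(a_n)$ converges weakly to a rule $a$. The subsequence and the limit depend only on $P$ and $q$.

Take any $\mu\in\mathcal M(q)$, and let $F$ be its machine, started in state $V_1$. By stationarity,

$$r(a_n,\mu)=E\big[L_P(Y^n,X^n)-L_F(Y^n,X^n)\big].$$

Lemma 5 applies, by (1) and the ergodic theorem, so $\limsup_nr(a_n,\mu)\le\rho$. The functional $r(\cdot,\mu)$ is affine and continuous on $L^2(q)$, and hence weakly continuous. Therefore $r(a,\mu)\le\rho$ for all $\mu\in\mathcal M(q)$, and $\Gamma(\mathcal W)\le\rho$.

(b) Write $\Gamma=\Gamma(\mathcal W)$ and $\mathcal W=\bigcup_k\mathcal K_k$, with the $\mathcal K_k$ compact and increasing. By Lemma 4, choose $N_k$ with $\gamma_{N_k}(\mathcal K_k,k)\le\Gamma+1/k$. Let $P^{(k)}$ attain the corresponding minimum in (4).

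Let $k(i)$ be the largest $k\le i$ with $\max(N_1,\dots,N_k)\le N_1i^{1/4}$. Then $k(i)\to\infty$. Divide time into consecutive segments, the $i$-th of length $n_i=N_{k(i)}$. On the $i$-th segment, $P$ runs $P^{(k(i))}$ on the outputs of that segment alone.

Fix $W$, its initial state, $\mathbf x$, and an $S$-state predictor $F$. Let $D_i$ be the total loss of $P$ minus that of $F$ on segment $i$. Let $\mathcal G_i$ be generated by the outputs before that segment and the channel states up to its start. Given $\mathcal G_i$, the channel and $F$ enter the segment in known states. So, once $W\in\mathcal K_{k(i)}$ and $S\le k(i)$,

$$E[D_i|\mathcal G_i]\le n_i\big(\Gamma+1/k(i)\big).$$

We have $|D_i|\le n_i$ and $\sum_in_i^2/i^2<\infty$. The martingale strong law [7, Theorem 2.18] therefore gives

$$\sum_{j\le i}\big(D_j-E[D_j|\mathcal G_j]\big)=o(i)\quad\text{a.s.}$$

The first $i$ segments have total length at least $i$, and the next has length $o(i)$. Thus

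$$\limsup_{n\to\infty}\big[L_P(Y^n,x^n)-L_F(Y^n,x^n)\big]\le\Gamma\quad\text{a.s.}$$

Finally, restrict the values of $f$ to a finite net in $\mathcal A$. This leaves finitely many $S$-state predictors, and a fine enough net changes $\pi_S$ by at most any given $\varepsilon$, uniformly. This proves (3). Taking $S\to\infty$ in (3) gives $\Gamma$-universality. □

### C Memoryless Channels

For a family of DMCs, a prediction $a\in\mathcal A$ and an output distribution $\kappa\in\Delta(\mathcal Y)$, let

$$H(a,\kappa)=\sup\Big\{\ell(a,p)-\min_{b\in\mathcal A}\ell(b,p):\ p\in\Delta(\mathcal X),\ W\in\mathcal W,\ pW=\kappa\Big\},$$

with $\sup\emptyset=0$.

**Theorem 6** *For every σ-compact family of DMCs,*

$$\Gamma(\mathcal W)=\sup_{\kappa\in\Delta(\mathcal Y)}\ \min_{a\in\mathcal A}H(a,\kappa). \tag{5}$$

In words, a twofold universal predictor exists exactly when, for each $\kappa$, the input distributions that can produce $\kappa$ share an optimal prediction.

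The proof uses the following stationary form of the entropy argument in [3, Theorem 2]. It is proved in Appendix B.

**Lemma 7** *In every regime, $V_{-\infty}^t$ and $Y_t^\infty$ are conditionally independent given $Y_{-\infty}^{t-1}$.*

*Proof of Theorem 6:* Call the right side of (5) $\Gamma_1$. Let $q$ be i.i.d. with marginal $\kappa$. Each pair $(p,W)$ with $pW=\kappa$ gives a regime in $\mathcal M(q)$, with i.i.d. input of law $p$ and a one-state machine optimal for $p$. In this regime $X_0$ is independent of $Y^-$. Hence $r(a,\mu)=\ell(\bar a,p)-\min_b\ell(b,p)$, where $\bar a=E_q\,a(Y^-)$ does not depend on $(p,W)$. This gives $\Gamma\ge\Gamma_1$.

For the reverse inequality, note that $H(a,\cdot)$ is upper semicontinuous for a compact family, and so is Borel for a σ-compact one. Also, $H(\cdot,\kappa)$ is Lipschitz uniformly in $\kappa$. Given $\varepsilon>0$, choose the first suitable point of a fine finite net in $\mathcal A$ to obtain a Borel map $\alpha$ with $H(\alpha(\kappa),\kappa)\le\Gamma_1+\varepsilon$.

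Given $q$, let $\kappa(Y^-)$ be the conditional law of $Y_0$ given $Y^-$, and use the rule $a=\alpha(\kappa(Y^-))$. In a regime $\mu\in\mathcal M(q)$ with channel $W$, let $p$ be the conditional law of $X_0$ given $(Y^-,V_0)$. By (1) and Lemma 7, $pW=\kappa(Y^-)$ almost surely. Therefore

$$r(a,\mu)=E\big[\ell(a(Y^-),p)-\ell(f(V_0),p)\big]\le\Gamma_1+\varepsilon.\qquad\square$$

*Example 1 (binary asymmetric channels).* Take the Hamming loss, and let the two crossover probabilities range separately over $[0,\varepsilon]$, where $\varepsilon<1/2$. Given $\kappa$, the feasible values of $p(1)$ are

$$\left[\frac{\kappa(1)-\varepsilon}{1-\varepsilon},\frac{\kappa(1)}{1-\varepsilon}\right]\cap[0,1].$$

So $2p(1)-1$ ranges over an interval $[b_-,b_+]$ of length at most $2\varepsilon/(1-\varepsilon)$. The minimum in (5) is zero unless $b_-<0<b_+$. In that case it equals $b_+|b_-|/(b_++|b_-|)$, which is at most a quarter of the length. Both bounds are attained at $\kappa(1)=1/2$. Hence

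$$\Gamma=\frac{\varepsilon}{2(1-\varepsilon)}.$$

*Example 2 (three noisy copies).* Each symbol is observed through three conditionally independent, unknown, invertible DMCs $W_1,W_2,W_3$ from $\mathcal X$ to $\mathcal X$. Assume also that $W_1(x|x)>W_1(y|x)$ for $y\ne x$. Then

$$\kappa=\sum_xp(x)\,W_1(\cdot|x)\otimes W_2(\cdot|x)\otimes W_3(\cdot|x).$$

The number of nonzero terms is the rank of the joint distribution matrix of the first two copies. By Kruskal's theorem [8], a three-way decomposition with linearly independent factors in each mode has unique terms among decompositions of the same length. (See [9] for this use of the theorem with noisy labels.) Each term reveals $p(x)$ as its mass, and $x$ as the mode of its first marginal. Thus $\kappa$ determines $p$. The family is σ-compact, so twofold universal predictors exist for every alphabet and every loss.

*Example 3 (σ-compactness cannot simply be dropped).* Take binary inputs, the Hamming loss, and a non-Borel set $J\subset(0,1)$. Let $W_e$ erase with probability $e$, and otherwise output $x$ if $e\in J$ and $1-x$ if $e\notin J$. The output law determines $e$, and $\Gamma(\{W_e\})=0$ by (5). So the whole family has $\Gamma=0$.

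Now let the output be i.i.d., equal to 1 unless erased. The input is all ones if $e\in J$ and all zeros otherwise. For a twofold universal predictor, the expected fraction of predicted ones would converge to $1_J(e)$. These expectations are polynomials in $e$, so $J$ would be Borel, a contradiction.

## 5 Additive Noise with Memory

In this section $\mathcal X=\mathcal Y=\mathbb Z_m$, with $m\ge2$, and the loss is Hamming. An *additive channel* has the form

$$W(y,u'|x,u)=K(u'|u)\,\nu(y-x|u'),$$

so that $Y_t=x_t+R_t$ with hidden Markov noise $\mathbf R$. Let $\omega$ be a primitive $m$-th root of unity. For a finitely supported sequence $\xi$ in $\mathbb Z_m$, let $|\xi|$ be the size of its support. We call the channel *regular* if:

- (R1) all entries of $K$ are positive;
- (R2) either $M=1$, or some $\nu(\cdot|u)$ has full support;
- (R3) the stationary noise satisfies $\widehat W(\xi):=E\,\omega^{\sum_t\xi_tR_t}\ne0$ for all $\xi$.

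For $M=1$, regularity just means that the channel matrix is invertible. A Gilbert–Elliott channel with positive transition probabilities and crossover probabilities $p_u\in[0,1/2)$, not all zero, is regular. Indeed, $\widehat W(\xi)=E\prod_{t:\,\xi_t=1}(1-2p_{U_{t+1}})>0$.

*Symmetric noise of fidelity* $c\in(0,1]$ is an i.i.d. process whose letters are set to 0 with probability $c$ and are otherwise drawn uniformly from $\mathbb Z_m$. Its Fourier coefficients are $c^{|\xi|}$. For $m=2$ it is the noise of a BSC with crossover probability $(1-c)/2$.

**Theorem 8** *An arbitrary family $\mathcal W$ of regular additive channels admits a twofold universal predictor if and only if, for all $W,W'\in\mathcal W$, there is $c>0$ such that*

$$\widehat W(\xi)=c^{|\xi|}\,\widehat W'(\xi)\quad\text{for all }\xi. \tag{6}$$

In words, of any two noises in the family, one must be distributed as the other plus independent symmetric noise.

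**Discussion:** Relation (6) is an equivalence relation. For $m=2$, the class of the noiseless channel is the BSC family of [16]. Theorem 8 gives a twofold universal predictor for every other class, and shows that no predictor serves channels from two different classes.

For example, fix a Gilbert–Elliott channel as above and multiply all the numbers $1-2p_u$ by an unknown $c\in(0,1]$. One predictor then attains the FS predictability for every $c$ and every sequence. In contrast, two different binary noise laws with the same average crossover probability have no common universal predictor, since (6) would force $c=1$.

Two further lemmas are used. The first says that the state of a machine carries no information about the next clean symbol beyond that in the observed past. It is proved in Appendix C.

**Lemma 9** *In every regime of a regular additive channel, $\mathbf R=\mathbf Y-\mathbf X$ has the stationary noise law and is independent of $\mathbf X$. Moreover, $X_0$ and $V_0$ are conditionally independent given $Y^-$.*

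**Lemma 10** *Let $\mathcal H$ be the space of real functions $h(w,z)$, with $w$ in a finite set and $z\in\mathbb Z_m$, such that $\sum_zh(w,z)=0$ for all $w$. Let $G:\mathcal H\to\mathcal H$ be linear. If $h(w,\cdot)$ and $Gh(w,\cdot)$ have a common maximizer for all $h$ and $w$, then $Gh(w,\cdot)=c_wh(w,\cdot)$ for constants $c_w\ge0$.*

*Proof:* Any maximizer of $h(w,\cdot)$ can be made unique by an arbitrarily small perturbation. By continuity, it therefore maximizes $Gh(w,\cdot)$. In particular, $h(w,\cdot)=0$ implies $Gh(w,\cdot)=0$. So $G$ acts on row $w$ through a linear map $G_w$ of the zero-sum vectors.

Let $e_z$ be the $z$-th unit vector. The vector $b_z=\frac1m\mathbf 1-e_z$ is maximal at all coordinates other than $z$, so $G_wb_z$ is a nonnegative multiple of $b_z$. The $b_z$ span the zero-sum vectors, and their only linear relation is $\sum_zb_z=0$. Hence the multiples are equal. □

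*Proof of Theorem 8:* **Sufficiency.** Enlarge $\mathcal W$ to the whole equivalence class of one of its members $W'$. This class is σ-compact. To see this, for each $j$ impose $M\le j$, $K\ge1/j$, condition (R2) with masses at least $1/j$ in the full-support case, and (6) with $c\in[1/j,j]$. The resulting set is compact because each $\widehat W(\xi)$ is continuous in $(K,\nu)$. By Theorem 3, it remains to show that $\Gamma(\mathcal W)=0$.

Take two regimes in $\mathcal M(q)$, with channels $W,W'$, inputs $\mathbf X,\mathbf X'$ and noises $\mathbf R,\mathbf R'$. By symmetry we may assume $c\le1$ in (6). By Lemma 9 and equality of the output laws,

$$E\omega^{\xi\cdot\mathbf X}\,c^{|\xi|}\,\widehat W'(\xi)=E\omega^{\xi\cdot\mathbf X'}\,\widehat W'(\xi).$$

Let $\mathbf B$ be symmetric noise of fidelity $c$, and take $\mathbf X,\mathbf B,\mathbf R'$ independent. Cancelling $\widehat W'(\xi)$ shows that $\mathbf X'$ is distributed as $\mathbf X+\mathbf B$. With $\mathbf Y=\mathbf X+\mathbf B+\mathbf R'$, the pairs $(\mathbf X,\mathbf Y)$ and $(\mathbf X+\mathbf B,\mathbf Y)$ thus have the input–output laws of the two regimes. Since $B_0$ is independent of $(X_0,Y^-)$,

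$$\Pr\{X_0'=z|Y^-\}=c\Pr\{X_0=z|Y^-\}+\frac{1-c}m.$$

The two posteriors have the same maximizers. So the maximum a posteriori rule of any one regime in $\mathcal M(q)$ is optimal given $Y^-$ in all of them. By Lemma 9 it is also optimal given $(Y^-,V_0)$. Its relative loss is therefore at most zero.

**Necessity.** Let $P$ be twofold universal for $\{W,W'\}$, and let $\mathbf R,\mathbf R'$ be independent stationary noises of these channels. Fix $k\ge1$, and take $\mathcal H$ as in Lemma 10 with $w\in\mathbb Z_m^k$. Define

$$Th(w,z)=E\,h\big(w-(R+R')_{-k}^{-1},\,z-R_0'\big),$$

$$T'h(w,z)=E\,h\big(w-(R+R')_{-k}^{-1},\,z-R_0\big).$$

The characters $\omega^{-\xi\cdot w-jz}$ with $j\ne0$ form a basis of the complexification of $\mathcal H$. They are eigenfunctions of $T$ and $T'$, with respective eigenvalues

$$\widehat W(\xi,0)\,\widehat W'(\xi,j)\quad\text{and}\quad\widehat W(\xi,j)\,\widehat W'(\xi,0). \tag{7}$$

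Here $(\xi,j)$ occupies the coordinates $-k,\dots,0$. By (R3), both operators are invertible.

We claim that $Th(w,\cdot)$ and $T'h(w,\cdot)$ always have a common maximizer. Suppose this fails for some $h$ and $w$, and scale $h$ so that $|h|\le1$. Then

$$\eta:=\min_z\big[\max Th(w,\cdot)-Th(w,z)+\max T'h(w,\cdot)-T'h(w,z)\big]>0.$$

Take $d>k$, and call the multiples of $d$ *marked*. Generate $Z_1,Z_2,\dots$ independently of the noises as follows. Given its past, $Z_t$ is uniform at unmarked times and has law $[1+h(Z_{t-k}^{t-1},\cdot)]/m$ at marked times. Feed $\mathbf X=\mathbf Z+\mathbf R'$ to $W$, and feed $\mathbf X'=\mathbf Z+\mathbf R$ to $W'$. Both experiments have the same output $\mathbf Y=\mathbf Z+\mathbf R+\mathbf R'$.

At unmarked times, $X_t$ and $X_t'$ are uniform given $Y^{t-1}$, so all predictions have the same conditional loss. Let $t$ be marked, and let $\mathcal G$ be generated by $\mathbf Z,\mathbf R,\mathbf R'$ up to time $t-d$. The block $Y_{t-d+1}^{t-1}$ is uniform and independent of $(\mathcal G,\mathbf R,\mathbf R')$, because the corresponding block of $\mathbf Z$ is. Also,

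$$m\Pr\{X_t=z\mid\mathcal G,Y^{t-1},\mathbf R,\mathbf R'\}=1+h\big((Y-R-R')_{t-k}^{t-1},\,z-R_t'\big).$$

By (R1), the law of $(R,R')_{t-k}^t$ given $\mathcal G$ is within $\varepsilon_d$ of the stationary law in $\ell^1$, uniformly, where $\varepsilon_d\to0$ as $d\to\infty$. Averaging over the noises, and then over $\mathcal G$, gives

$$\big|m\Pr\{X_t=z|Y^{t-1}\}-1-Th(Y_{t-k}^{t-1},z)\big|\le\varepsilon_d. \tag{8}$$

The same bound holds for $X_t'$ and $T'$.

Let $F$ predict a maximizer of $Th(Y_{t-k}^{t-1},\cdot)$ at marked times and 0 at other times. Define $F'$ likewise from $T'h$. These are FS predictors. Their per-symbol losses converge almost surely, by the ergodic theorem for blocks of length $d$.

At a marked time, add the conditional relative loss of $P$ against $F$ on $\mathbf X$ to that of $P$ against $F'$ on $\mathbf X'$. By (8), the sum is at least $[\eta\,1\{Y_{t-k}^{t-1}=w\}-4\varepsilon_d]/m$. The sum of the two expected per-symbol relative losses therefore has lower limit at least

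$$\frac{\eta m^{-k}-4\varepsilon_d}{md}.$$

For large $d$ this is positive, contradicting Lemma 5 with $\rho=0$. The claim follows.

Lemma 10 now applies to $G=T'T^{-1}$. This operator commutes with translations of $w$, so all $c_w$ equal one constant $c$. It is invertible, so $c>0$. By (7),

$$\frac{\widehat W(\xi,j)}{\widehat W'(\xi,j)}=c\,\frac{\widehat W(\xi,0)}{\widehat W'(\xi,0)},\qquad j\ne0.$$

Taking $\xi=0$ shows that $c$ does not depend on $k$. Stationarity and induction on the size of the support give (6). □

We finish by returning to the form of Theorem 2.

**Corollary 11** *Let $W$ be either an arbitrary DMC on $\mathbb Z_m$ or a regular additive channel. The following are equivalent.*

1. *Every noise-free universal predictor is $0$-universal for $\{W\}$.*
2. *Some noise-free universal predictor is $0$-universal for $\{W\}$.*
3. *$W$ is additive, and its stationary noise is symmetric with some fidelity $c\in(0,1]$.*

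Theorem 2 is the implication $3\Rightarrow1$ for $m=2$, and our proof of that implication is the argument of [16] with $m$ letters. The special role of symmetric matrices in preserving the most likely symbol is also known in classification with label noise [19].

*Proof:* Noise-free universal predictors exist, by Theorems 3 and 6 applied to the identity channel $I$. So $1\Rightarrow2$.

Assume 2, so that $\{I,W\}$ admits a twofold universal predictor. If $W$ is regular additive, Theorem 8 gives $\widehat W(\xi)=c^{|\xi|}$, which is 3. If $W$ is a DMC, Theorems 3 and 6 show that $p$ and $pW$ share a maximizer for every $p$. Let $p$ approach the uniform law with any prescribed unique maximizer. This shows that $W$ preserves the uniform law. Lemma 10, with a single row, then gives $W(y|x)=c\,1\{y=x\}+(1-c)/m$ with $c\in[0,1]$. If $c=0$, all inputs give the same output law and (5) is positive. Thus $2\Rightarrow3$.

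Assume 3. The noise law from a fixed initial state is absolutely continuous with respect to the stationary one, so we may take the noise to be i.i.d. The martingale strong law gives, for every predictor $F$,

$$L_F(Y^n,Y^n)-c\,L_F(Y^n,x^n)\to(1-c)(1-1/m)\quad\text{a.s.}$$

Apply this to a noise-free universal $P$. Apply it also, for each $S$, to the finitely many $S$-state machines with deterministic predictions, among which the minimum defining $\pi_S$ is attained. We obtain

$$c\,[L_P(\mathbf Y,\mathbf x)-\pi(\mathbf x|\mathbf Y)]=L_P(\mathbf Y,\mathbf Y)-\pi(\mathbf Y|\mathbf Y)\le0\quad\text{a.s.}\qquad\square$$

## 6 Conclusion and Future Directions

We have determined the least excess over the conditional FS predictability that can be guaranteed on any σ-compact family of finite-state channels. The answer has a single-letter form for DMCs. For regular additive channels under the Hamming loss, the only uncertainty that costs nothing is an unknown amount of symmetric memoryless noise.

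The proof of Lemma 4 uses compactness, so it gives neither a rate of convergence nor an efficient algorithm. Finding both for Gilbert–Elliott channels is a natural next step. It also remains to find an explicit form of the condition $\Gamma=0$ for additive channels that are not regular.

## Appendix A

*Proof of Lemma 4:* We first pass to a Bayesian problem, a standard step in regret analysis (cf. [1]). In (4), the predictors form a compact convex set and the maximizer's choices form a compact set. The payoff is jointly continuous and affine in $P$. By the minimax theorem [14], there is a prior on the maximizer's choices under which every predictor has expected relative loss at least $\gamma_N$.

Draw from this prior, put $\theta=(W,f,g)$, and generate $(X_t,Y_t,U_t,V_t)$ for $1\le t\le N$. Extend the sequence to $\mathbb Z$ by fixed letters. Move the time origin to an independent uniform point of $\{1,\dots,N\}$. Let $\lambda_N$ be the joint law of $\theta$ and the shifted sequence.

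The number of channel states is bounded on $\mathcal K$, so these laws live on one compact metric space. Pass to a subsequence along which $\gamma_N$ tends to its upper limit and $\lambda_N$ converges weakly to some $\lambda$. A shift changes $\lambda_N$ by $O(1/N)$ in total variation. Hence $\lambda$ is invariant under the shift that leaves $\theta$ fixed.

Let $\varphi$ be a continuous function of $\theta$ and of finitely many of the coordinates generating $\mathcal F_0$. Unless the origin falls near an endpoint, the definition of the channel applies. Thus

$$E_{\lambda_N}\,\varphi\cdot\big[1\{Y_0=y,U_1=u\}-W(y,u|X_0,U_0)\big]=O(1/N).$$

The integrand is continuous, so its mean under $\lambda$ is zero. Likewise, $V_1=g(V_0,Y_0)$ holds $\lambda$-almost surely. So (1) holds under $\lambda$, conditionally on $\theta$.

Let $Q$ be the stationary law given by the limiting block frequencies of $Y^-$. The ergodic decomposition theorem [13, Section I.4] says that, for any stationary finite-alphabet process, $Q$ exists almost surely, is shift invariant, and is the conditional law of $\mathbf Y$ given $Q$. Apply this conditionally on $\theta$.

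Let $\lambda_{\theta,q}$ be the law of the whole process given $\theta$ and $Q=q$. For almost every $(\theta,q)$, this law has output law $q$. It is stationary, because $(\theta,Q)$ is invariant. It satisfies (1), because $Q$ is $\mathcal F_0$-measurable. Hence it is a regime of $\mathcal K$ in $\mathcal M(q)$.

Let $p(Y^-)$ be the conditional law of $X_0$ given $Y^-$ under $\lambda$. Let $a^*(Y^-)$ be the minimizer of $\ell(\cdot,p(Y^-))$ of least Euclidean norm, which is a Borel choice. Since $Q$ is a function of $Y^-$, the same $p$ is the conditional law under $\lambda(\cdot|Q=q)$ for almost every $q$. For such $q$ and every rule $a$,

$$\int r(a^*,\lambda_{\theta,q})\,\lambda(d\theta|q)\le\int r(a,\lambda_{\theta,q})\,\lambda(d\theta|q)\le\sup_{\mu\in\mathcal M(q)}r(a,\mu).$$

Taking the infimum over $a$ bounds the left side by $\Gamma(\mathcal K)$. Integrating over $q$ gives

$$E_\lambda\big[\ell(a^*(Y^-),X_0)-\ell(f(V_0),X_0)\big]\le\Gamma(\mathcal K). \tag{A.1}$$

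Put $a_j=E_\lambda[a^*(Y^-)|Y_{-j}^{-1}]$, with arbitrary values in $\mathcal A$ on null windows. These rules take values in $\mathcal A$ and converge to $a^*$ in $L^1(\lambda)$. In the game of length $N$, use $a_j$ as a sliding-window predictor, with arbitrary predictions in the first $j$ steps. By the choice of the prior,

$$\gamma_N\le E_{\lambda_N}\big[\ell(a_j(Y_{-j}^{-1}),X_0)-\ell(f(V_0),X_0)\big]+j/N.$$

The integrand is continuous. Let $N\to\infty$ along the subsequence, then let $j\to\infty$, and use (A.1). □

## Appendix B

*Proof of Lemma 7:* Let the machine have $S$ states. For $t\ge0$, $V_t$ is a function of $(V_0,Y_0^{t-1})$. By the chain rule for mutual information and stationarity, for all $j,n\ge1$,

$$\begin{aligned}
\log S&\ge I(V_0;Y_0^{nj-1}\mid Y^-)=\sum_{i=0}^{n-1}I\big(V_0;Y_{ij}^{(i+1)j-1}\mid Y_{-\infty}^{ij-1}\big)\\
&\ge\sum_{i=0}^{n-1}I\big(V_{ij};Y_{ij}^{(i+1)j-1}\mid Y_{-\infty}^{ij-1}\big)=n\,I(V_0;Y_0^{j-1}\mid Y^-).
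\end{aligned}$$

The last mutual information therefore vanishes for every $j$. So, for every $s$, the law of $V_s$ given $\mathbf Y$ depends only on $Y_{-\infty}^{s-1}$. For $s\le t$, the block $V_s^t$ is a function of $(V_s,Y_s^{t-1})$. Its law given $\mathbf Y$ thus depends only on $Y_{-\infty}^{t-1}$. Let $s\to-\infty$. □

## Appendix C

*Proof of Lemma 9:* Let $\mathcal T$ be the intersection of the completed σ-fields $\mathcal F_t$. By (1), given $\mathcal F_t$, the noise from time $t$ onward is the hidden Markov noise started in $U_t$. By (R1), its law on any fixed window tends uniformly to the stationary law as $t\to-\infty$. Thus $\mathbf R$ has the stationary law and is independent of $\mathcal T$. Since $\mathbf X$ is $\mathcal T$-measurable, the first assertion follows.

Suppose $M=1$, and let $p$ be the law of $X_0$ given $(Y^-,V_0)$. By Lemma 7, $pW$ is a function of $Y^-$. The matrix $W$ is invertible, so $p$ is also a function of $Y^-$, as required.

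Otherwise, (R1) and (R2) give a state $u^*$ and a number $\delta>0$ with

$$W(y,u^*|x,u)\ge\delta\quad\text{for all }x,y,u. \tag{C.1}$$

*Step 1: the input and a periodic phase determine the regime.* Consider the directed graph with edges $v\to g(v,y)$ on the $S$ machine states. From each state, some word of length $S$ leads into a closed strongly connected class. By (C.1), that word has conditional probability at least $\delta^S$. Such a class is never left, so stationarity forces $V_t$ to lie in one almost surely.

Split each closed class into its cyclic subclasses, and let $\Phi_t$ be the subclass containing $V_t$. Then $\Phi_{t+1}=\tau(\Phi_t)$ for a fixed permutation $\tau$, of order $d$ say. In particular, $\Phi_0$ is $\mathcal T$-measurable and $\Phi_d=\Phi_0$. For a large enough multiple $n$ of $d$, each of these states can be led to every state of its own subclass by a word of length exactly $n$.

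Given $(\mathbf X,\Phi_0)$, the pair $(U_t,V_t)$ is a Markov chain whose transitions are specified by $W$, $g$ and $\mathbf X$, and $V_t$ lies in the known subclass $\Phi_t$. Fix $v^*\in\Phi_t$. From any possible state at time $t$, the chain is in $(u^*,v^*)$ at time $t+n$ with probability at least $\delta^n$. So the dependence on the starting state contracts in total variation by a factor $1-\delta^n$ every $n$ steps. Letting the starting time tend to $-\infty$ shows that $W$, $g$ and the law of $(\mathbf X,\Phi_0)$ determine the law of the whole process.

*Step 2: the law of the phase given the input.* For a subclass $\phi$, put $\psi=\Pr\{\Phi_0=\phi|\mathbf Y\}$. This function is invariant under the shift by $d$. Approximate it by functions of finitely many coordinates and shift these into the remote past. This shows that $\psi$ is $\mathcal T$-measurable.

Hence $D=1\{\Phi_0=\phi\}-\psi$ is $\mathcal T$-measurable, and $E[D|\mathbf Y]=0$. Since $\mathbf R$ is independent of $\mathcal T$,

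$$0=E[D\,\omega^{\xi\cdot\mathbf Y}]=\widehat W(\xi)\,E[D\,\omega^{\xi\cdot\mathbf X}]\quad\text{for all }\xi.$$

By (R3), $E[D|\mathbf X]=0$. That is,

$$\Pr\{\Phi_0=\phi|\mathbf X\}=E[\psi|\mathbf X]. \tag{C.2}$$

*Step 3: resampling the machine states.* Draw $\widetilde{\mathbf V}$ from the conditional law of $\mathbf V$ given $\mathbf Y$, conditionally independently of $(\mathbf X,\mathbf U)$. This is the relatively independent joining of ergodic theory [6]. The process $(\mathbf X,\mathbf Y,\mathbf U,\widetilde{\mathbf V})$ is stationary and satisfies $\widetilde V_{t+1}=g(\widetilde V_t,Y_t)$.

By Lemma 7, the law of $\widetilde V_{-\infty}^t$ given $(\mathbf X,\mathbf Y,\mathbf U)$ depends only on $Y_{-\infty}^{t-1}$. Hence $\widetilde V_{-\infty}^t$ is conditionally independent of $(Y_t,U_{t+1})$ given $(\mathbf X,Y_{-\infty}^{t-1},U_{-\infty}^t)$. The new process therefore satisfies (1), and is a regime.

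Its phase satisfies $\Pr\{\widetilde\Phi_0=\phi|\mathbf X\}=E[\psi|\mathbf X]$. By (C.2) and Step 1, the new process has the same law as the original one. In the new process, the law of $\widetilde V_0$ given $(\mathbf X,\mathbf Y)$ is a function of $Y^-$. The same is then true of $V_0$, which proves the conditional independence. □
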